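# Identification of the read-out geometry needs no probability floor and is governed by few tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive risk identifies the read-out subspace of a softmax language model through a global quadratic margin. The known constant requires finitely many contexts and is quadratic in the smallest token probability $p_*$. We prove an explicit margin for every non-degenerate context law, with no assumption on support, moments or smallest probability. For a language of rank $r$ and a model of width $d$, it involves only $d+r+2$ tokens at a time and averages over contexts. When a floor exists, the dependence improves to $p_*/\log(1/p_*)$ for Kullback–Leibler risk and $p_*/\log^2(1/p_*)$ for squared Hellinger risk, and both orders are optimal. We then bound the best constant of each language from both sides by the cost of perturbing few logits. For the largest principal angle, $3(d+r+2)$ logits suffice whatever the vocabulary size. For Gaussian contexts this gives the exact order of the margin in that angle. The Hellinger margin decreases with width, whereas the order of the Kullback–Leibler margin does not.

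---

A softmax language model scores tokens by a linear read-out of a hidden state. Under a diversity condition, models with equal conditional laws have linearly equivalent representations [1–3]. Trained models agree only approximately, so the relevant question is how much predictive risk a wrong read-out subspace must incur.

Small Kullback–Leibler (KL) divergence alone gives no uniform guarantee [4]. Nielsen et al. [5] showed that logit distance controls canonical correlations between representations. They also bounded squared logit distance by $4\tau^{-1}\log^2\tau$ times the KL divergence when both models have all probabilities at least $\tau$, with a weaker bound when only one does. Approximate identifiability with nonlinear decoders is treated in [6].

The closest result is the global identification theorem of Picozzi [7]. It places no restriction on the candidate model and allows it to be wider than the language. Its constant depends on the rarest context and on the least likely token in any context, and does not depend on the width. Width should matter, however, because it governs which sparse laws a softmax can fit [8].

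Here we show that width determines how many tokens a wrong read-out can exploit. This removes the finite-support and floor hypotheses from Picozzi's theorem and gives its optimal dependence on the floor. It also yields two-sided bounds for individual languages.

## Results

### A few tokens at a time certify the global margin

We use the coordinates of [7]. Fix a positive reference law $\rho$ on $V$ tokens, let $\mathcal H=\sqrt\rho^{\,\perp}$, and let $p_\theta$ be the softmax law with logits $\theta_i/\sqrt{\rho_i}$. At a random context $X$, the language is

$$
\pi_X=p_{\beta+Uz_X},\qquad U^\top U=I_r,\qquad T=\operatorname{col}U\subset\mathcal H,\qquad \beta\in\mathcal H .
$$

Our only standing assumption is that $z_X\in\mathbb R^r$ is not almost surely contained in an affine hyperplane.

Let $D$ be either KL divergence or $h^2(p,q)=|\sqrt p-\sqrt q|^2$. The profiled risk of a subspace $S\subset\mathcal H$ is

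$$
\mathcal K(S)=\inf_{b\in\mathcal H}\ \inf_{f(X)\in S}\ \mathbb E\,D(\pi_X,p_{b+f(X)}).
$$

Write $\Delta(S)=\|P_{S^\perp}U\|_{\rm F}$ for the chordal distance and $\delta(S)=\|P_{S^\perp}U\|_{\rm op}$ for the sine of the largest principal angle. For $d\ge r$, the best margins are

$$
c_d=\inf\frac{\mathcal K(S)}{\Delta(S)^2},\qquad c_d^{\rm op}=\inf\frac{\mathcal K(S)}{\delta(S)^2},
$$

with both infima over $\dim S\le d$ and $T\not\subset S$. Thus $c_d\le c_d^{\rm op}\le rc_d$.

For finitely many contexts, Picozzi proved

$$
c_d\ge\min\Big\{\frac{p_*^2m_z}{64},\ \frac{w_*p_*}{4r}\Big\}. \tag{1}
$$

Here $p_*=\min_{X,i}\pi_X(i)$, $w_*$ is the smallest context weight, and $m_z=\lambda_{\min}(\operatorname{Cov}z_X)$.

To state our bound, put

$$
\begin{array}{lll}
\phi(t)=e^t-1-t, & \alpha=1 & \text{for KL},\\
\phi(t)=(e^{t/2}-1)^2, & \alpha=2 & \text{for }h^2,
\end{array}
$$

and let $\psi(t)=\phi(-|t|)$. Define

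$$
\Lambda_k=\min_{1\le|J|\le k}\ \inf_A\ \frac1{\operatorname{codim}A}\ \mathbb E\min_{i\in J}\Big\{\pi_X(i)\,\psi\Big(\frac{\operatorname{dist}(z_X,A)}{\sqrt{\rho_i}}\Big)\Big\},
$$

where $J$ is a set of tokens and $A$ is a proper affine subspace of $\mathbb R^r$. Then every language satisfies

$$
c_d\ge\Lambda_{d+r+2}>0 \tag{2}
$$

(Theorem 3). The set $J$ is fixed before the context is drawn. A token that is very unlikely in a few contexts therefore affects only those contexts' contribution.

### The dependence on the floor is optimal, and a quantile can replace it

If $\pi_X(i)\ge p_*$ almost surely for every token, then (2) gives

$$
c_d\ge\frac{p_*m_z}{\{2+\log(1/p_*)\}^{\alpha}} \tag{3}
$$

(Corollary 4). The right side is at least $p_*^2m_z/4$, so it always exceeds (1). It contains neither $w_*$ nor a factor $1/r$. For each divergence, three-token languages attain (3) up to a universal factor as $p_*\to0$.

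Without a floor, each token's probability at quantile level $1/\{4(d+r+2)\}$ can take the place of $p_*$, provided the contexts satisfy a small-ball condition. This level has the right order: at $r=d$, level $1/(d+1)$ gives no positive margin (Proposition 5).

### The least identifiable read-outs alter few logits

For $x\in\mathbb R^V$, put

$$
\Phi_X(x)=\sum_i\pi_X(i)\,\phi(x_i/\sqrt{\rho_i}).
$$

A *$k$-token scheme* consists of:

- a matrix $W\in\mathbb R^{V\times s}$, $1\le s\le r$, with at most $k$ non-zero rows and $\|W\|_{\rm op}\le1$;
- a matrix $B\in\mathbb R^{s\times r}$ with $0<\|B\|_{\rm op}\le1$, and a point $a\in\mathbb R^r$;
- perturbations $x_X$, supported on the non-zero rows of $W$, that satisfy $W^\top x_X=B(z_X-a)$.

Its cost is $\mathbb E\Phi_X(x_X)$. Let $\gamma_k$ be the infimum of cost divided by $\|B\|_{\rm F}^2$, and let $\gamma_k^{\rm op}$ be the same infimum with $s=1$.

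Put $\bar U=(U,\sqrt\rho)$. The share of this frame that survives the deletion of $k$ tokens is

$$
\eta_k=\min_{|J|\le k}\lambda_{\min}(\bar U_{J^c}^\top\bar U_{J^c})\ \ge\ 1-k\max_i|\bar U_i|^2 .
$$

There is a universal constant $C$ such that, for every language and every $k\le d-r+1$ with $\eta_k>0$,

$$
\frac1{16}\,\gamma_{\lceil Cdr^2\log V\rceil}\le c_d\le\frac{4\alpha}{\eta_k}\,\gamma_k,
\qquad
\frac14\,\gamma^{\rm op}_{3(d+r+2)}\le c_d^{\rm op}\le\frac{4\alpha}{\eta_k}\,\gamma^{\rm op}_k \tag{4}
$$

(Theorem 10). The lower bounds need no condition on $\eta_k$.

The reduction applies to individual models. Put $k=3(d+r+2)$ and suppose $\eta_k>0$. Any width-$d$ model with risk $K$ and largest sine $\delta>0$ can be replaced by a model that changes only $k$ logits of the language. The replacement has width below $k+r$, risk at most $\alpha K$ and largest sine at least $\sqrt{\eta_k}\,\delta/4$.

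### Gaussian contexts separate the two risks

Let $\rho$ be uniform, let $\beta=0$, and suppose the rows of $U$ have equal norms. Take $z_X\sim N(0,\sigma^2I_r/r)$, so that each logit $\ell_i$ has law $N(0,\sigma^2)$. This language has no floor and no finite context support.

Put $G_d=\max_{|J|\le d}\mathbb E\max_{i\in J}\ell_i$. For $2r\le d\le V/\{2(r+1)\}$,

$$
c_d^{\rm op}\asymp_\sigma\frac1{\sqrt{rV}}\quad\text{for KL},\qquad
c_d^{\rm op}\asymp_\sigma\frac{e^{-G_d}}V\quad\text{for }h^2 \tag{5}
$$

(Corollary 11). One always has $G_d\le\sigma\sqrt{2\log d}$. By Sudakov's inequality, this order is attained when some $d$ logits have pairwise correlations at most $1/2$.

## Discussion

All the logit errors of a width-$d$ model lie in one space of dimension at most $d+r+2$. Such a space cannot isolate a different rare token in each of many contexts. This is why a minimum over the whole vocabulary can be replaced by minima over small sets.

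The two sides of (4) use different token counts. They determine the margin up to constants when the scheme costs at those counts are comparable and $\eta_k$ is bounded below. A count of order $d$ is necessary in general, but we do not know whether the additional factor $r^2\log V$ is needed for chordal distance. Equation (5) also shows that a dependence on vocabulary size remains even for very regular languages. All statements concern population risk, and we have not estimated the constants for trained models.

## Methods

**Conventions.** Vector norms $|\cdot|$ are Euclidean, $t_+=\max(t,0)$, and matrix subscripts select rows. Functions of $X$ are measurable. A *model on $S$* is a pair $(b,f)$ as in the definition of $\mathcal K(S)$. Constants in $\asymp_\sigma$ and $\gtrsim_\sigma$ depend only on $\sigma>0$.

**Width.** We allow $\dim S\le d$, so our lower bounds cover the $d$-dimensional subspaces of [7]. For $d\le V-r-1$ the two conventions give the same constants. Indeed, adding directions orthogonal to $S+T$ preserves the principal angles and cannot increase the risk.

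**Borrowed tools.** The explicit margin uses the determinantal measure of a subspace [9]. The reduction for one angle uses Carathéodory's vertex argument, in the form familiar from discrepancy theory [10]. The reduction for all angles uses Lewis weights [11] and Talagrand's sampling method [12, 13], which Mai, Rao and Musco applied to sums of positive parts [14]. The step specific to our problem is to assign signs to the retained tokens so that only decreases of logits are amplified.

# Supplementary Information

**Organisation.** Note 1 proves the explicit margin. Note 2 derives its floor and quantile forms and shows that they are sharp. Note 3 proves the two-sided bounds, and Note 4 treats Gaussian contexts.

## 1 A global margin for every context law

This note proves (2). Let $\Lambda_k^{\rm op}$ be defined like $\Lambda_k$, with $A$ restricted to hyperplanes.

**Proof map.** The first lemma writes the risk as a sum over tokens and places all errors in one low-dimensional space. The second compares weighted sums on that space with minima over random token sets. Concavity then converts the resulting bound into principal angles.

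We use the following scalar facts throughout.

- For $0\le c\le1$, $\phi(ct)\le\phi(t)$. Hence shrinking coordinates of $x$ cannot increase $\Phi_X(x)$.
- We have $\psi\le\phi$, because $\phi(-t)\le\phi(t)$ for $t\ge0$.
- The function $u\mapsto\psi(\sqrt u)$ is increasing and concave, and vanishes at zero. Indeed, for $t>0$, $\psi'(t)/t$ equals $(1-e^{-t})/t$ or $e^{-t/2}(1-e^{-t/2})/t$, and both are positive and decreasing.
- For $t\ge0$,

$$
\frac{t^2}{(2+t)^\alpha}\le\psi(t)\le t^{2-\alpha}. \tag{6}
$$

The upper bounds in (6) are immediate. For KL, the lower bound says that $(2+t)e^{-t}+t-2\ge0$. This function vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$. For $h^2$, use $1-e^{-u}\ge u/(1+u)$.

**Lemma 1 (separable form of the risk).**

*Perturbations.* For every $x\in\mathbb R^V$, $D(\pi_X,p_{\beta+Uz_X+x})\le\alpha\Phi_X(x)$.

*Models.* Fix a model on $S$, where $\dim S\le d$ and $T\not\subset S$. There are a space $F\subset\mathbb R^V$ of dimension $m\le d+r+2$, errors $x_X\in F$, a matrix $Y$ with $s\le r$ orthonormal columns in $F$, a matrix $B$ and a point $a$ such that

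$$
D(\pi_X,p_{b+f(X)})=\Phi_X(x_X),\qquad Y^\top x_X=B(z_X-a). \tag{7}
$$

Moreover $\|B\|_{\rm F}=\Delta(S)$, and the first row satisfies $|B_1|=\|B\|_{\rm op}=\delta(S)\le1$.

*Proof.* Put $t_i=x_i/\sqrt{\rho_i}$, and let $q$ be the perturbed law. The KL divergence is

$$
\log\sum_i\pi_X(i)e^{t_i}-\sum_i\pi_X(i)t_i,
$$

which is at most $\Phi_X(x)$ because $\log u\le u-1$. For $h^2$, $\Phi_X(x)$ is the squared distance from $\sqrt{\pi_X}$ to a multiple of $\sqrt q$. Hence

$$
\Phi_X(x)\ge1-\langle\sqrt{\pi_X},\sqrt q\rangle^2\ge1-\langle\sqrt{\pi_X},\sqrt q\rangle=\tfrac12h^2(\pi_X,q).
$$

For a model with law $q_X$, put $x_{X,i}=\sqrt{\rho_i}\log\{q_X(i)/\pi_X(i)\}$. Substitution gives the first identity in (7). For some scalar $c_X$,

$$
x_X=b-\beta+f(X)-Uz_X+c_X\sqrt\rho .
$$

We may therefore take $F=S+T+\mathbb R(b-\beta)+\mathbb R\sqrt\rho$.

Use the singular value decomposition to write $-P_{S^\perp}U=YB$, where $B$ has non-zero orthogonal rows of non-increasing length. The columns of $Y$ lie in $S+T$ and are orthogonal to $S$ and $\sqrt\rho$. Thus $Y^\top x_X=Y^\top(b-\beta)+Bz_X$. Since $B$ has full row rank, the constant term equals $-Ba$ for some $a$. ∎

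**Lemma 2 (random token sets).** For every $m$-dimensional space $F\subset\mathbb R^V$, there is a random set $J$ of $m$ tokens such that

$$
\sum_iv_ix_i^2\ge|x|^2\,\mathbb E_J\min_{i\in J}v_i\qquad\text{for all }x\in F,\ v\in[0,\infty)^V .
$$

*Proof.* Let $Q$ be an orthonormal basis matrix of $F$. Give each $m$-element set $J$ probability $\det(Q_J)^2$. By Cauchy–Binet these probabilities sum to one, and $\Pr(J\subset I)=\det(Q_I^\top Q_I)$ for every token set $I$.

The eigenvalues of $Q_I^\top Q_I$ lie in $[0,1]$, so the smallest is at least their product. Hence

$$
\sum_{i\in I}x_i^2\ge|x|^2\Pr(J\subset I)\qquad(x\in F).
$$

Apply this to $I=\{i:v_i>t\}$ and integrate over $t>0$. ∎

**Theorem 3 (global identification without a floor).** For either divergence and every $d\ge r$,

$$
c_d\ge\Lambda_{d+r+2}>0,\qquad c_d^{\rm op}\ge\Lambda^{\rm op}_{d+r+2}.
$$

In particular, $\mathcal K(S)=0$ exactly when $T\subset S$. Also $\gamma_k\ge\Lambda_k$ for every $k$.

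*Proof.* Put $g_{X,J}(t)=\min_{i\in J}\pi_X(i)\psi(t/\sqrt{\rho_i})$. As a function of $t^2$, this is increasing and concave and vanishes at zero.

Let $B$ have singular values $1\ge\delta_1\ge\dots\ge\delta_s$, and put $\delta_{s+1}=0$. Then $B^\top B=\sum_j\mu_jP_j$, where $\mu_j=\delta_j^2-\delta_{j+1}^2$ and $P_j$ is an orthogonal projection of rank $j$. We have $\sum_j\mu_j=\|B\|_{\rm op}^2\le1$ and $\sum_jj\mu_j=\|B\|_{\rm F}^2$. Concavity gives

$$
g_{X,J}(|B(z_X-a)|)\ge\sum_j\mu_j\,g_{X,J}(|P_j(z_X-a)|).
$$

Now $|P_j(z_X-a)|$ is the distance to an affine subspace of codimension $j$. It is at least the distance to any hyperplane containing that subspace. Therefore, for $|J|\le k$,

$$
\mathbb E\,g_{X,J}(|B(z_X-a)|)\ge\max\big\{\Lambda_k\|B\|_{\rm F}^2,\ \Lambda_k^{\rm op}\|B\|_{\rm op}^2\big\}. \tag{8}
$$

For $x\ne0$, concavity and $\phi\ge\psi$ also give

$$
\Phi_X(x)\ge\sum_i\frac{x_i^2}{|x|^2}\,\pi_X(i)\,\psi(|x|/\sqrt{\rho_i}). \tag{9}
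$$

Fix a model and apply Lemma 2 to its space $F$. The law of $J$ does not depend on $X$. By (7) and (9),

$$
\Phi_X(x_X)\ge\mathbb E_J\,g_{X,J}(|x_X|)\ge\mathbb E_J\,g_{X,J}(|B(z_X-a)|).
$$

Averaging over $X$ and using (8) proves both margins.

For a scheme supported on $J$, (9) gives $\Phi_X(x_X)\ge g_{X,J}(|x_X|)$ directly. Since $|x_X|\ge|W^\top x_X|$, (8) yields $\gamma_k\ge\Lambda_k$.

For positivity, let $g_X$ denote $g_{X,J}$ with $J$ the whole vocabulary. Then

$$
r\Lambda_k\ge\inf_{|v|=1,\ t\in\mathbb R}\mathbb E\,g_X(|v^\top z_X-t|).
$$

A minimising sequence has a subsequence converging to some $(v,t)$ with $|v|=1$ and $t\in[-\infty,\infty]$. By Fatou's lemma, the infimum is at least the expectation at this limit. That expectation is positive because $\Pr(v^\top z_X\ne t)>0$.

Finally, if $T\subset S$, the language itself is a model on $S$ and has zero risk. ∎

## 2 Floors, quantiles and their limits

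This note proves (3), its quantile counterpart, and the sharpness of both.

**Corollary 4 (floor and quantile margins).**

*Floor.* If $\pi_X(i)\ge p_*>0$ almost surely for all $i$, then (3) holds.

*Quantile.* Suppose that $\nu>0$ and $\tau_i>0$ satisfy

$$
\Pr\{\operatorname{dist}(z_X,A)^2\ge\nu\operatorname{codim}A\}\ge\tfrac12\quad\text{for every proper affine }A, \tag{10}
$$

and $\Pr\{\pi_X(i)<\tau_i\}\le1/\{4(d+r+2)\}$ for every token $i$. Then

$$
c_d\ge\frac1{4r}\min_i\tau_i\,\psi\big(\sqrt{r\nu/\rho_i}\big).
$$

*Proof.* Put $L=\log(1/p_*)$. The vector $\beta+Uz_X$ is the projection of $(\sqrt{\rho_i}\log\pi_X(i))_i$ onto $\mathcal H$. Each logarithm lies in $[-L,0]$, so the support of $z_X$ has diameter at most $L$.

Write $\operatorname{dist}(z,A)=|Pz-a|$, where $P$ is an orthogonal projection of rank $\operatorname{codim}A$. Let $a'$ be the point nearest to $a$ in the closed convex hull of the support of $Pz_X$. Almost surely,

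$$
|Pz_X-a'|\le\min\{|Pz_X-a|,L\}.
$$

By (6) and $\rho_i\le1$, the expectation in $\Lambda_k$ is at least

$$
\frac{p_*}{(2+L)^\alpha}\,\mathbb E|Pz_X-a'|^2\ge\frac{p_*m_z\operatorname{codim}A}{(2+L)^\alpha}.
$$

This proves (3). The comparison with (1) follows from $(2+L)^2\le4e^L$.

For the quantile bound, fix $A$ and $|J|\le d+r+2$. With probability at least $1/4$, the event in (10) holds and $\pi_X(i)\ge\tau_i$ for all $i\in J$. By concavity, $\psi(\sqrt{s\nu/\rho_i})/s$ is non-increasing in $s$. Since $\operatorname{codim}A\le r$, Theorem 3 gives the claim. ∎

**Proposition 5 (sharpness).**

*Floor.* For every $M\ge1$, there is a rank-one language on three tokens with

$$
M\le\log(1/p_*)\le M+\log3,\qquad c_1\le12\alpha\,p_*m_z/M^\alpha .
$$

*Token count and quantile.* For every $d$, there is a family of rank-$d$ languages on $V=d+2$ tokens along which $c_d^{\rm op}\to0$, although:

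- $\Lambda_d$, and hence $\gamma_d$ and $\gamma_d^{\rm op}$, stay bounded away from zero;
- (10) holds with a fixed $\nu$;
- $\Pr\{\pi_X(i)<e^{-2}/V\}\le1/(d+1)$ for every token.

*Proof.* In both constructions $\rho$ is uniform.

For the first, take two equally likely contexts with logits $(0,-M,-M)$ and $(-M,0,-M)$. Then $p_*=1/(e^M+2)$, $m_z=M^2/6$, and $T$ is spanned by $(-1,1,0)$.

Lower the third logit by $M$ in the second context only. This gives a model on the line $S$ spanned by $(-1,2,-1)$, for which $\Delta(S)^2=1/4$. By Lemma 1 and (6), its risk is at most $\alpha p_*M^{2-\alpha}/2$. The first claim follows.

For the second, label the tokens $0,\dots,d+1$. Draw $\iota$ uniformly from $\{1,\dots,d+1\}$. Independently, draw $\xi$ uniformly from $\{\xi\in[-1,1]^{d+1}:\sum_i\xi_i=0\}$. Use the logits

$$
\ell_0=0,\qquad \ell_i=\xi_i-M\,\mathbf 1\{i=\iota\}\quad(i\ge1).
$$

For $n=(-d-1,1,\dots,1)$ we have $n^\top\ell=-M$, and $T=\mathcal H\cap n^\perp$ has dimension $d$.

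Given $\iota$, the vector $z_X$ is a translate of a fixed random vector with compact support and bounded density. Hence (10) holds conditionally on $\iota$, with $\nu$ independent of $M$. Every token other than $\iota$ has probability at least $e^{-2}/V$. A set of at most $d$ tokens misses $\iota$ with probability at least $1/(d+1)$. These facts give the three listed properties.

Now let $n'=(-d-2,2,1,\dots,1)$ and $S=\mathcal H\cap n'^\perp$. This is a fixed $d$-dimensional space different from $T$. We have

$$
n'^\top\ell=-M+\ell_1\in[-2M-1,\,-M+1].
$$

Lowering $\ell_\iota$ by at most $M+2$ makes this quantity equal to $-2M-1$ in every context. The result is a model on $S$. Since $\pi_X(\iota)\le e^{1-M}$, its risk is at most $\alpha e^{1-M}\psi(M+2)$, which tends to zero as $M\to\infty$. ∎

## 3 Localisation on few tokens

This note proves (4).

**Proof map.** To discard most tokens, we must amplify the errors on those that remain. Amplifying a decrease of a logit is affordable by concavity, whereas amplifying an increase can cost exponentially more. Lemmas 6 and 8 avoid the second operation by giving opposite signs to two groups of retained tokens. Lemma 7 supplies the sampling estimate needed for several angles. Lemma 9 turns a scheme back into a model.

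In Lemmas 6 and 8, fix a model of finite risk $K$ and use the notation of Lemma 1.

**Lemma 6 (localising the largest angle).** There is a $3m$-token scheme with $s=1$, matrix $B_1/2$ and cost at most $K$.

*Proof.* Let $y\in F$ be the first column of $Y$. Tokens with $y_i=0$ are discarded. Consider the vectors $u$ with entries in $[0,2]$ such that

$$
\sum_iu_iy_ix_i=y^\top x\qquad\text{for all }x\in F .
$$

They form a polytope that is cut out of a cube by $m$ linear equations and contains the all-ones vector. At a vertex $u$, the set $H=\{i:0<u_i<2\}$ has at most $m$ elements. Put $J_+=\{i:u_i=2\}$ and $J_-=\{i:u_i=0\}$.

For each sign separately, consider the non-negative vectors $(t_i)_{i\in J_\pm}$ such that

$$
\sum_{J_\pm}t_iy_ix_i=\sum_{J_\pm}y_ix_i\qquad\text{for all }x\in F. \tag{11}
$$

Taking $x=y$ shows that this set is bounded. It is therefore a polytope containing the all-ones vector, and its vertices have at most $m$ non-zero entries. The function

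$$
\Psi_\pm(t)=\sum_{i\in J_\pm}\mathbb E\,\pi_X(i)\,\psi\big(\sqrt{t_i}\,x_{X,i}/\sqrt{\rho_i}\big)
$$

is finite and concave. Choose a vertex with $\Psi_\pm(t)\le\Psi_\pm(\mathbf 1)$.

Define

$$
w_i=y_i\ \text{ on }H,\qquad w_i=-\sqrt{t_i}\,|y_i|\ \text{ on }J_+,\qquad w_i=\sqrt{t_i}\,|y_i|\ \text{ on }J_- .
$$

This vector has at most $3m$ non-zero entries. Equation (11) with $x=y$ gives $|w|=1$.

Both $u$ and $2-u$ lie in the first polytope. Hence every $x\in F$ satisfies

$$
y^\top x=\sum_Hu_iy_ix_i+2\sum_{J_+}t_iy_ix_i=\sum_H(2-u_i)y_ix_i+2\sum_{J_-}t_iy_ix_i. \tag{12}
$$

Suppose first that $y^\top x>0$. Put $\tilde x_i=x_i$ for those $i\in H$ with $y_ix_i>0$, put $\tilde x_i=-\sqrt{t_i}|x_i|$ on $J_+$, and set the other entries to zero. By (12),

$$
w^\top\tilde x=\sum_H(y_ix_i)_++\sum_{J_+}t_i|y_ix_i|\ge\tfrac12y^\top x .
$$

If $y^\top x<0$, use instead those $i\in H$ with $y_ix_i<0$, and use $J_-$ in place of $J_+$. The second identity in (12) then gives $w^\top\tilde x\le\frac12y^\top x$. If $y^\top x=0$, put $\tilde x=0$.

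In every case, multiplying $\tilde x$ by a scalar in $[0,1]$ gives a vector $x'$ with $w^\top x'=\frac12y^\top x$. Apply this measurable rule to $x_X$. Then $w^\top x'_X=\frac12B_1(z_X-a)$, and the cost is at most

$$
\sum_{i\in H}\mathbb E\,\pi_X(i)\phi(x_{X,i}/\sqrt{\rho_i})+\Psi_+(\mathbf 1)+\Psi_-(\mathbf 1)\le K .\qquad∎
$$

The next lemma is a version of the sampling bounds in [12–14]. We prove the form needed here from two published results.

- **Lewis weights** ([11]; [13, Definition 2.2 and Corollary 3.4]). Let $\mathcal L\subset\mathbb R^V$ have dimension $n$, with no coordinate vanishing on all of $\mathcal L$. There are $\omega_i>0$ and a basis $f^1,\dots,f^n$ of $\mathcal L$, orthonormal for $\langle f,g\rangle=\sum_if_ig_i/\omega_i$, such that $\sum_a(f_i^a)^2=\omega_i^2$ for every $i$.
- **Contraction** ([15, Theorem 4.12]). Let $\epsilon_i$ be independent uniform signs and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. For a convex increasing $\Theta:\mathbb R_+\to\mathbb R_+$, and suprema over a bounded set,

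$$
\mathbb E\,\Theta\Big(\tfrac12\sup_t\Big|\sum_i\epsilon_i\varphi(t_i)\Big|\Big)\le\mathbb E\,\Theta\Big(\sup_t\Big|\sum_i\epsilon_it_i\Big|\Big).
$$

**Lemma 7 (sampling positive parts).** The Lewis weights sum to $n$. Let $M>0$, and let $I$ be a set of coordinates with $M\omega_i\le1$. Independently for $i\in I$, let $\zeta_i$ equal $1/(M\omega_i)$ with probability $M\omega_i$, and zero otherwise. With probability at least $1-2Ve^{-M/4096}$,

$$
\Big|\sum_{i\in I}(\zeta_i-1)(f_i)_+\Big|\le\tfrac18\|f\|_1\qquad\text{for all }f\in\mathcal L. \tag{13}
$$

*Proof.* Orthonormality gives $\sum_i\omega_i=\sum_{a,i}(f_i^a)^2/\omega_i=n$. Put $\kappa_{ij}=\omega_j^{-1}\sum_af_i^af_j^a$. Expansion in the basis, Cauchy–Schwarz and orthonormality give, respectively,

$$
f_i=\sum_j\kappa_{ij}f_j\quad(f\in\mathcal L),\qquad |\kappa_{ij}|\le\omega_i,\qquad \sum_i\kappa_{ij}^2/\omega_i=1 .
$$

Let $Z$ be the supremum of the left side of (13) over $f\in\mathcal L$ with $\|f\|_1\le1$, and put $\lambda=M/256$. Symmetrisation, followed by contraction conditionally on $\zeta$, gives

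$$
\begin{aligned}
\mathbb Ee^{\lambda Z}
&\le\mathbb E\exp\Big(4\lambda\sup_f\Big|\sum_{i\in I}\epsilon_i\zeta_if_i\Big|\Big)\\
&\le\mathbb E\exp\Big(4\lambda\max_j\Big|\sum_{i\in I}\epsilon_i\zeta_i\kappa_{ij}\Big|\Big)
\le2\sum_j\prod_{i\in I}\mathbb E\cosh(4\lambda\zeta_i\kappa_{ij}).
\end{aligned}
$$

Each argument of $\cosh$ has absolute value at most $4\lambda/M\le1$, and $\cosh u\le1+u^2$ in that range. Since $\mathbb E\zeta_i^2=1/(M\omega_i)$, each product is at most $e^{16\lambda^2/M}$. Therefore

$$
\Pr(Z>1/8)\le2V\exp(-\lambda/8+16\lambda^2/M)=2Ve^{-M/4096}.\qquad∎
$$

**Lemma 8 (localising all angles).** Put $M=4096\log\{32(V+1)^{r+1}\}$. There is a scheme on at most $8Mrm$ tokens with matrix $B/2$ and cost at most $4K$.

*Proof.* Discard the tokens with $Y_i=0$. Let $\mathcal L$ be the span of the coordinatewise products $lx$, where $l\in\operatorname{col}Y$ and $x\in F$. Its dimension $n$ is at most $rm$. It contains every $l^2$, so no remaining coordinate vanishes on it. Let $\omega$ be its Lewis weights.

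*Sampling.* Put $H=\{i:2M\omega_i>1\}$. Independently place each other token in $J_+$ with probability $M\omega_i$, in $J_-$ with the same probability, and otherwise in neither. For $i\notin H$, define $\zeta_i^\pm=\mathbf 1\{i\in J_\pm\}/(M\omega_i)$.

The rows of $W$ are

$$
W_i=\tfrac23Y_i\ \text{ on }H,\qquad W_i=-\tfrac23\sqrt{\zeta_i^+}\,Y_i\ \text{ on }J_+,\qquad W_i=\tfrac23\sqrt{\zeta_i^-}\,Y_i\ \text{ on }J_-,
$$

and zero elsewhere.

For $x\in F$, put $t_i=1$ and $\tilde x_i=x_i$ on $H$. Off $H$, put $t_i=\zeta_i^+$ if $x_i>0$ and $t_i=\zeta_i^-$ otherwise, and let $\tilde x_i=-\sqrt{t_i}|x_i|$. In every case,

$$
\tilde x_iW_i=\tfrac23t_ix_iY_i. \tag{14}
$$

*Choice of a sample.* Each of the following events has probability at least $3/4$.

1. The size $|H\cup J_+\cup J_-|$ is at most $8Mn$. Its mean is $\sum_i\min(1,2M\omega_i)\le2Mn$, so Markov's inequality applies.
2. The cost $\mathbb E_X\Phi_X(\tilde x_X)$ is at most $4K$. For fixed $X$, each $t_i$ has mean one. Jensen's inequality and $\psi\le\phi$ bound the mean of $\Phi_X(\tilde x_X)$ over the sampling by $\Phi_X(x_X)$, so Markov's inequality applies again.
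3. Inequality (13) holds for both $\zeta^+$ and $\zeta^-$, with $I=H^c$ and with every set $I=\{i\notin H:l_i>0\}$, $l\in\operatorname{col}Y$. Homogeneous open half-spaces in $\mathbb R^s$ have VC dimension $s\le r$. By the Sauer–Shelah lemma there are at most $(V+1)^r$ sets of the latter form. The total failure probability is at most $8V(V+1)^re^{-M/4096}\le1/4$.

Fix a sample for which all three events hold.

*Norm of $W$.* Let $v\in\mathbb R^s$ and $l=Yv$. Applying (13) to $f=l^2$ and $I=H^c$ gives

$$
|Wv|^2=\tfrac49\Big\{\sum_Hl_i^2+\sum_{H^c}(\zeta_i^++\zeta_i^-)l_i^2\Big\}\le\tfrac49\big(2+\tfrac14\big)|l|^2=|v|^2 .
$$

*The constraint.* Fix $x\in F$ and put $f=lx$. Wherever $f_i>0$, the entries $x_i$ and $l_i$ have the same sign. Apply (13) to $\zeta^+$ on $\{l_i>0\}\setminus H$ and to $\zeta^-$ on $\{l_i<0\}\setminus H$. This gives

$$
\sum_it_i(f_i)_+\ge\sum_i(f_i)_+-\tfrac14\|f\|_1=\tfrac12\sum_if_i+\tfrac14\|f\|_1\ge\tfrac34\,v^\top Y^\top x .
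$$

Consider the compact convex set

$$
\mathcal C=\Big\{\sum_ic_i\tilde x_iW_i^\top:\ 0\le c_i\le1\Big\}.
$$

By (14), its support function at $v$ equals $\frac23\sum_it_i(f_i)_+$, which is at least $\frac12v^\top Y^\top x$. This holds for every $v$, so $\frac12Y^\top x\in\mathcal C$.

Choose the representing vector $c$ of least norm, and put $x'_i=c_i\tilde x_i$. The choice is measurable in $x$. Indeed, it is the limit as $\varepsilon\downarrow0$ of the unique minimisers over the cube of the squared residual plus $\varepsilon|c|^2$, and those minimisers are continuous in $x$.

Applying the rule to $x_X$ gives $W^\top x'_X=\frac12B(z_X-a)$. Shrinking coordinates does not increase $\Phi_X$, so the cost is at most $4K$. ∎

**Lemma 9 (from schemes to models).** Suppose $\eta_k>0$, and take a $k$-token scheme $(W,B,a,x_X)$ of cost $K$. Then $p_{\beta+Uz_X+x_X}$ has risk at most $\alpha K$ and is a model on a subspace $S$ with

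$$
\dim S\le k+r-1,\qquad \Delta(S)^2\ge\tfrac14\eta_k\|B\|_{\rm F}^2,\qquad \delta(S)^2\ge\tfrac14\eta_k\|B\|_{\rm op}^2 .
$$

*Proof.* The risk bound is Lemma 1. Let $J$ be the set of non-zero rows of $W$. Put $R=\bar U_{J^c}^\top\bar U_{J^c}\succeq\eta_kI$ and $\bar B=(B,0)$. Define $N\in\mathbb R^{V\times s}$ by

$$
N_J=W_J,\qquad N_{J^c}=-\bar U_{J^c}R^{-1}(\bar B^\top+\bar U_J^\top W_J).
$$

Then $N^\top U=-B$ and $N^\top\sqrt\rho=0$. We have $\|\bar U_{J^c}R^{-1}\|_{\rm op}^2\le1/\eta_k$ and $\|\bar U_J\|_{\rm op}^2\le1-\eta_k$. Hence

$$
\|N\|_{\rm op}^2\le1+\frac{(1+\sqrt{1-\eta_k})^2}{\eta_k}\le\frac4{\eta_k}.
$$

Let

$$
S=\{v\in T+P_{\mathcal H}\mathbb R^J:\ N^\top v=0\}.
$$

Since $N^\top U\ne0$, its dimension is at most $k+r-1$. Put $b=\beta+Ua$ and $f(X)=U(z_X-a)+P_{\mathcal H}x_X$. Then

$$
N^\top f(X)=-B(z_X-a)+W^\top x_X=0 .
$$

Thus $(b,f)$ is a model on $S$, and its law is $p_{\beta+Uz_X+x_X}$. Finally, $B=-N^\top P_{S^\perp}U$, so the bound on $\|N\|_{\rm op}$ gives both distance estimates. ∎

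**Theorem 10 (two-sided margin for each language).** For either divergence and every $d\ge r$, the lower bounds in (4) hold with a universal $C$. The upper bounds hold for every $1\le k\le d-r+1$ with $\eta_k>0$.

*Proof.* Take a model of finite risk $K$ on $S$, where $\dim S\le d$ and $T\not\subset S$. Lemma 6 gives

$$
K\ge\tfrac14\gamma^{\rm op}_{3(d+r+2)}\,\delta(S)^2 .
$$

Since $m\le4d$, the token count in Lemma 8 is at most $Cdr^2\log V$. That lemma gives

$$
4K\ge\tfrac14\gamma_{\lceil Cdr^2\log V\rceil}\,\Delta(S)^2 .
$$

Taking infima over models proves the lower bounds. For $k\le d-r+1$, Lemma 9 turns each scheme into a model of width at most $d$. Taking infima over schemes proves the upper bounds. ∎

## 4 Exact orders for Gaussian contexts

This note proves (5). The upper and lower bounds hold at the same width.

**Corollary 11 (Gaussian margins).** Let $\rho$ be uniform, $\beta=0$, $|U_i|^2=r/V$ for every $i$, and $z_X\sim N(0,\sigma^2I_r/r)$. If $2r\le d\le V/\{2(r+1)\}$, then (5) holds.

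*Proof.* The logits $\ell=\sqrt V\,Uz_X$ sum to zero. Put $Z=V^{-1}\sum_ie^{\ell_i}$. Then

$$
\pi_X(i)=\frac{e^{\ell_i}}{VZ},\qquad Z\ge1,\qquad \mathbb EZ=e^{\sigma^2/2}.
$$

The standard Gaussian density is below $1/2$, so every hyperplane $A$ satisfies

$$
\Pr\{\operatorname{dist}(z_X,A)\ge\sigma/(2\sqrt r)\}\ge\tfrac12. \tag{15}
$$

A maximum or minimum $\xi$ of logits is a $\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian concentration therefore gives

$$
\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R). \tag{16}
$$

Put $k=d-r+1$, so that $2\le k\le d$. The rows of $\bar U$ have squared norm $(r+1)/V$, which gives $\eta_k\ge1/2$. Also $d+r+2\le3k$. Splitting a token set into three parts and applying (16) to their maxima gives

$$
G_k\le G_d\le G_{d+r+2}\le G_k+\sigma\sqrt{2\log3}. \tag{17}
$$

*Hellinger lower bound.* Fix a hyperplane $A$ and $|J|\le d+r+2$. By symmetry and (16), $\min_J\ell_i\ge-G_{d+r+2}-3\sigma$ with probability at least $7/8$. By Markov's inequality, $Z\le8e^{\sigma^2/2}$ with probability at least $7/8$.

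Both events and the event in (15) hold together with probability at least $1/4$. Since $V\ge r$, Theorem 3 and (17) give

$$
c_d^{\rm op}\ge\frac{\psi(\sigma/2)}{32V}\,e^{-G_{d+r+2}-3\sigma-\sigma^2/2}\gtrsim_\sigma\frac{e^{-G_d}}V .
$$

*Hellinger upper bound.* Choose $J$ attaining $G_k$. Take $W=|J|^{-1/2}\mathbf 1_J$ and $B=(1,0,\dots,0)$. Satisfy the constraint by changing only the least likely token in $J$. The cost is

$$
\mathbb E\Big[\min_{i\in J}\pi_X(i)\ \phi\big(\sqrt{|J|V}\,(z_{X,1}-a_1)\big)\Big].
$$

For $a_1\ge0$, the integrand is at most $1+e^{\sqrt{kV}|z_{X,1}|}$, which is integrable. Let $a_1\to\infty$. Dominated convergence, $Z\ge1$ and (16) give

$$
\gamma_k^{\rm op}\le\mathbb E\min_{i\in J}\pi_X(i)\le V^{-1}e^{-G_k+\sigma^2/2}.
$$

Theorem 10 and (17) complete the bound.

*KL upper bound.* Take $W=(1,-1,0,\dots,0)^\top/\sqrt2$, the same $B$, and $a=0$. The constraint is met by lowering one of the first two logits by $\sqrt{2V}|z_{X,1}|$. By (6) and Cauchy–Schwarz,

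$$
\gamma_k^{\rm op}\le\sqrt{2/V}\ \mathbb E\big[(e^{\ell_1}+e^{\ell_2})|z_{X,1}|\big]\le\frac{2\sqrt2\,\sigma e^{\sigma^2}}{\sqrt{rV}} .
$$

Now apply Theorem 10.

*KL lower bound.* Fix a model, let $y$ be the first column of $Y$ in Lemma 1, and put

$$
\Xi^2=\sum_i\frac{y_i^2}{\{V\pi_X(i)\}^2}.
$$

Jensen's inequality gives

$$
\mathbb E\{V\pi_X(i)\}^{-2}\le V^{-1}\sum_j\mathbb Ee^{2(\ell_j-\ell_i)}\le e^{8\sigma^2}.
$$

Hence $\Xi\le2e^{4\sigma^2}$ with probability at least $3/4$.

Inequality (6) implies $|t|\le\sqrt{2\psi(t)}+\psi(t)$. Apply this to $t=\sqrt V\,x_{X,i}$, multiply by $|y_i|/\sqrt V$, and sum over tokens. We have $\sum_iy_i^2/\{V\pi_X(i)\}\le\Xi$ and $|y_i|/\{V\pi_X(i)\}\le\Xi$. Cauchy–Schwarz therefore gives

$$
|y^\top x_X|\le\sqrt{2\,\Xi\,\Phi_X(x_X)}+\sqrt V\,\Xi\,\Phi_X(x_X).
$$

It follows that

$$
\Xi\,\Phi_X(x_X)\ge\min\Big\{\frac{|y^\top x_X|^2}8,\ \frac{|y^\top x_X|}{2\sqrt V}\Big\}.
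$$

By (7) and (15), $|y^\top x_X|\ge\delta(S)\sigma/(2\sqrt r)$ with probability at least $1/2$. This event and the bound on $\Xi$ hold together with probability at least $1/4$. Since $\delta(S)\le1$ and $r\le V$,

$$
\mathbb E\Phi_X(x_X)\gtrsim_\sigma\min\Big\{\frac{\delta(S)^2}r,\ \frac{\delta(S)}{\sqrt{rV}}\Big\}\ge\frac{\delta(S)^2}{\sqrt{rV}} .\qquad∎
$$
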